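# Audit Early, Keep Accounts Later: The Regret–Audit Frontier in Repeated Allocation without Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates one item per round among $K$ strategic agents for $T$ rounds. It has no payments and no prior, but it can audit the winner's utility. Dai, Blanchard and Jaillet obtained welfare regret $O(K^2)$ with $O(K^3\log T)$ expected audits, while their lower bound on audits is a constant. We close this gap. For every regret budget $R\ge14K$, the Ledger-and-Audit Mechanism (LAM) has a truthful perfect Bayesian equilibrium with regret at most $R$ and at most $K\ln(1+KT/R^2)+24K$ expected audits. For fixed $K$ and $R=o(\sqrt T)$, we prove that $(1-o(1))K\ln(T/R^2)$ audits are necessary, so the frontier is determined including its leading constant. At the optimal regret order $\Theta(K)$, the number of audits is $\Theta(K\log(T/K))$ uniformly in $K$. The lower bounds hold in every Nash equilibrium, even if the planner knows the distributions and can audit before allocating.

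## 1 Introduction

An occasional check can keep many unchecked reports honest. We study repeated allocation in which agents privately observe their utilities for an item and no money changes hands. The planner reads their reports, picks a winner, and then decides whether to pay for an audit of the winner's true utility. Shared computing facilities and food banks face decisions of this kind. The order of events is

$$
\text{utilities}\longrightarrow\text{reports}\longrightarrow\text{allocation}\longrightarrow\text{audit?}
$$

The planner can discourage exaggeration in two ways. It can audit at random and expel an agent who is caught. This wastes no welfare when agents are honest, but it needs more audits as the end approaches and expulsion loses its force. Alternatively, it can charge for a high report by reducing the agent's future share. This needs no audit, but the charges fluctuate, and absorbing the fluctuations costs welfare.

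Dai, Blanchard and Jaillet (2025) introduced the model and asked how regret trades off against audits. Their mechanism has regret $O(K^2)$ and uses $O(K^3\log T)$ audits. They showed that regret $\Omega(K)$ is unavoidable and that regret $o(\sqrt{T/\log T})$ requires $\Omega(1)$ audits. These bounds leave open whether the number of audits must grow with $T$ at all, how it depends on $K$, and how much is saved by accepting more regret. We answer these questions.

- We give a mechanism, LAM, with regret at most $14K$ and $K\ln(1+T/K)+O(K)$ audits for arbitrary utility distributions on $[0,1]$. With a larger regret budget $R$, it uses $K\ln(1+KT/R^2)+O(K)$ audits.
- We prove a lower bound with the same leading term. For fixed $K$ and $14K\le R=o(\sqrt T)$, the minimax number of audits is $(1+o(1))K\ln(T/R^2)$. In particular, a bounded number of audits cannot improve the order $\sqrt T$ of the regret.
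- We prove that $\Theta(K\log(T/K))$ audits are necessary and sufficient throughout $14K\le R\le K(T/K)^{1/4}$. This holds with universal constants once $T/K$ exceeds a universal constant.

Auditing in inverse proportion to an agent's future utility is due to Dai et al. (2025). Using promised utility in place of money follows Balseiro, Gurkan and Sun (2019) and Blanchard and Jaillet (2024). LAM combines the two through a switching rule, and our lower bound shows that no other combination has a better leading term. Appendix C covers further connections.

## 2 Repeated Allocation with Costly Audits

We use the model of Dai et al. (2025). There are $K\ge2$ agents. In round $t\le T$, agent $i$ privately observes $u_{t,i}\sim\mathcal U_i$, where $\mathcal U_i$ is a law on $[0,1]$. All draws are independent. The profile $\mathcal U=(\mathcal U_1,\dots,\mathcal U_K)$ is common knowledge among the agents and unknown to the planner.

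The agents simultaneously send reports $v_{t,i}\in[0,1]$. The planner chooses a winner $i_t\in\{0,1,\dots,K\}$, where $0$ means no allocation, and an audit decision $o_t\in\{0,1\}$. An audit reveals $u_{t,i_t}$ but does not undo the allocation. The round ends with a question from the planner, which the agents may answer strategically. Reports, decisions, audit results and answers are public.

The planner commits to a randomized mechanism. Agent $i$ maximizes the expectation of $\sum_tu_{t,i}\mathbf 1\{i_t=i\}$. A strategy profile is a *Nash equilibrium* if no agent gains by changing its own strategy. It is a *perfect Bayesian equilibrium* (PBE) if this holds for the continuation from every history. With $u_{t,0}=0$, define

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_iu_{t,i}-u_{t,i_t}\Big),\qquad \mathrm{Aud}=\mathbb E\sum_{t=1}^To_t .
$$

Let $B^\star(K,T,R)$ be the infimum of the numbers $B$ for which a single mechanism has, for every $\mathcal U$, a PBE with $\mathrm{Reg}\le R$ and $\mathrm{Aud}\le B$. This function is the *regret–audit frontier*. We write $a\wedge b=\min\{a,b\}$ and $\ln_+y=\max\{\ln y,0\}$.

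## 3 Ledger-and-Audit Mechanism

LAM records the expected utility that it still owes each agent. It obtains $\mathcal U$ by asking the agents and continuing only while their answers agree, a standard device for commonly known information (see Maskin, 1999). We describe a round for a given profile and then explain the choice between charging and auditing.

### 3.1 One round of LAM

**First-best quantities.** Ties are broken by a fixed order of the agents. Let $P_i(v)$ be the probability that value $v$, held by agent $i$, beats independent draws from all the other laws. The first-best utility per round is $\mu_i=\mathbb E[u_iP_i(u_i)]$, and $\sum_i\mu_i=\mathbb E\max_iu_i\le1$. When $\mu_i>0$, set

$$
n_i=\lceil4/\mu_i\rceil,\qquad \alpha_i=\inf\{a\ge0:\Pr(u_i>a)\le\mu_i/2\}.
$$

These satisfy

$$
4\le n_i\mu_i\le5,\qquad \Pr(u_i>\alpha_i)\le\mu_i/2\le\Pr(u_i\ge\alpha_i). \tag{1}
$$

**Accounts and tokens.** After round 1, LAM runs $N=T-2K-1$ *ordinary rounds*, interrupted by at most $2K$ *token rounds*. Let $s$ count the completed ordinary rounds.

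Fix a parameter $D\ge1$. Agent $i$ is *admitted* if $\mu_i>0$ and $(N-2n_i)\mu_i>D$. Other agents receive nothing. An admitted agent receives:

- a first account, open for $0\le s<N-2n_i$, with cap $c=1$ and opening balance $(N-2n_i)\mu_i-D$;
- a second account, open for $N-2n_i\le s<N-n_i$, with cap $c=\alpha_i$ and opening balance $1$;
- two tokens, usable for $N-n_i\le s<N$.

**Token rounds.** Let $k_i$ be the number of tokens that agent $i$ holds, and let $z=(s,k_1,\dots,k_K)$. The agent is *eligible* if $k_i>0$ and $s\ge N-n_i$. An eligible agent *claims* if its report is at least a threshold $\tau_i(z)$, defined in Appendix A.1.

If anyone claims, the claimant with the smallest index receives the item and spends a token. The counter $s$ and all balances stay unchanged. Otherwise the round is ordinary.

**Selection in an ordinary round.** A *participant* is an agent whose currently open account has a positive balance. Let $y_j$ be agent $j$'s report if $j$ is a participant, and a fresh draw from $\mathcal U_j$ otherwise. Participant $i$, with report $v$ and cap $c$, is *selected* if $v\wedge c$ beats $y_j$ for every $j\ne i$. At most one agent is selected. For this participant's account, define

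$$
x(v)=P_i(v\wedge c),\qquad g=\mathbb E[u_ix(u_i)],\qquad p(v)=\int_0^v\{x(v)-x(y)\}\,dy,\qquad \bar p=\mathbb E\,p(u_i). \tag{2}
$$

If the others are truthful, $x(v)$ is the selection probability. The function $p$ is the corresponding payment of Myerson (1981).

**Payment and audit steps.** Suppose that the account has balance $W$ and remains open for $m$ ordinary rounds, including the current one. Its *slack* is $d=mg-W$. Every participant, whether selected or not, takes one of two steps.

If $W\ge3c$ and $d^2\ge16cW$, it takes a *payment step*. It receives the item if selected, it is not audited, and its new balance is

$$
W'=W-g-p(v)+\bar p. \tag{3}
$$

Otherwise it takes an *audit step*. Put $\omega=W\wedge g$. If selected, it receives the item with probability $\omega/g$. Its new balance and audit probability are

$$
W'=W-\omega,\qquad \Pr(\text{audit}\mid\text{it receives the item})=\frac{v\wedge c}{W'+c}. \tag{4}
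$$

An agent whose audited utility differs from its report is *expelled*: both its balances and its token count become zero.

> **Algorithm 1: Ledger-and-Audit Mechanism (LAM)**
>
> **Input:** $K$, $T$ and $D\ge1$.
>
> 1. **Ask.** Allocate nothing in round 1. After every round, ask each agent to name a profile or say "stop". Halt unless all answers so far name the same profile.
> 2. **Initialize.** Compute the accounts, tokens and thresholds from the named profile. Set $s=0$.
> 3. **While $s<N$,** collect the next round's reports.
>    - If an eligible agent claims, run a token round.
>    - Otherwise perform selection, apply (3) or (4) to each participant, expel any agent caught misreporting, and increase $s$ by one.
> 4. **Halt.** Make no further allocations or audits.

### 3.2 Audit structure: balance and slack

An audit step lowers the balance by $\omega$ and uses at most $\omega/(W'+c)$ expected audits. Lowering a balance by a factor of $e$ therefore costs about one audit.

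A payment step uses no audit but changes the slack by the centered amount $p(v)-\bar p$. Over the time needed to pay out a balance $W$, these changes have standard deviation of order at most $\sqrt{cW}$. The condition $d^2\ge16cW$ permits payment steps when the slack can absorb them.

The first account starts with slack $D$ and balance at most $\mu_iT$. It is audited until the balance falls to order $D^2$, which takes about $\ln(\mu_iT/D^2)$ audits. Later returns to auditing cost only a constant in expectation.

Expulsion must remain costly even when a balance is nearly exhausted. The second account provides this collateral for the first, and the tokens provide it for the second. Tokens need no audits, because the thresholds spend them as their holder would.

## 4 Audits under a Regret Budget

We state the guarantee for LAM, followed by lower bounds for a more powerful planner, and then combine them.

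### 4.1 The LAM Guarantee

**Theorem 1 (Achievable regret and audits).** *Let $R\ge14K$ and run LAM with $D=R/(14K)$. For every profile $\mathcal U$, there is a PBE whose reports and answers are truthful on the equilibrium path and for which*

$$
\mathrm{Reg}\le R,\qquad \mathrm{Aud}\le K\ln\Big(1+\frac{KT}{R^2}\Big)+24K .
$$

At $R=14K$, this improves the regret bound of Dai et al. (2025) by a factor of $K$ and their audit bound by a factor of $K^2$. The regret then matches their $\Omega(K)$ lower bound. The proof is in Appendix A.

### 4.2 Audit Lower Bounds

For the lower bounds, the planner may know $\mathcal U$. It may also publicly audit the current utility of any agent, before or after allocating, with each audited agent counted as one audit.

**Theorem 2 (Audits forced by low regret).** *Let $K\ge2$ and $R\ge1$. In each case below, there is a profile for which every Nash equilibrium of every mechanism with $\mathrm{Reg}\le R$ obeys the stated bound.*

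*(a) If $\Lambda:=\ln(T/R^2)\ge2$, then*

$$
\mathrm{Aud}\ge K\{\Lambda-6\ln(K\Lambda)-16\}.
$$

*(b) If $R\ge K$, then*

$$
\mathrm{Aud}\ge\frac K{48}\Big\{\ln\frac{K^2T}{R^3}-120\Big\}.
$$

*Each law in these profiles is supported on at most two points of $[1/3,1]$.*

An agent with low utility can act as though its utility were high. Deterring this requires an audit or a distortion of the allocation. We add the incentive constraints of all rounds, weighted by roughly the reciprocal of the agent's remaining utility. The audit terms then add up to at most the number of audits, and the gains from lying form a harmonic sum.

The distortion terms are multiplied by a stopped martingale that is uniformly small, so low regret makes them negligible. Stopping also controls mechanisms that reward an agent for passing an audit. Appendix B gives the proof.

### 4.3 The Frontier

**Corollary 3.** *Let $R\ge14K$.*

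*(a) If $\Lambda=\ln(T/R^2)\ge2$, then*

$$
-6\ln(K\Lambda)-16\;\le\;\frac{B^\star(K,T,R)}K-\Lambda\;\le\;\ln K+25 .
$$

*Hence $B^\star=(1+o(1))K\ln(T/R^2)$ whenever $\Lambda/\ln K\to\infty$.*

*(b) If $R\le K(T/K)^{1/4}$ and $T/K$ exceeds a universal constant, then $B^\star=\Theta(K\ln(T/K))$ with universal constants.*

*Proof.* Part (a) combines Theorems 1 and 2(a), using $\ln(1+y)\le1+\ln y$ for $y\ge1$. In part (b), $KT/R^2\le T/K$ and $K^2T/R^3\ge(T/K)^{1/4}$. Apply Theorems 1 and 2(b). ∎

For fixed $K$ and $0<\beta<1$, a budget of $\beta K\ln T$ expected audits therefore gives minimax regret $T^{(1-\beta)/2+o(1)}$.

## 5 Discussion

To first order, every additional $2K$ audits divide the regret by $e$, until it reaches a level independent of $T$. The leading term is unchanged if the planner knows the distributions or can audit before allocating.

Like the main guarantee of Dai et al. (2025), Theorem 1 concerns one equilibrium and uses the agents' knowledge of $\mathcal U$. LAM asks more of that knowledge than their mechanism does, since it requests the whole profile. It also has poor equilibria, such as the one in which everyone says "stop". A planner who knows $\mathcal U$ can omit the questions. We do not determine the frontier when the guarantee must hold in every equilibrium, although Theorem 2 applies to that problem too.

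One joint regime also remains. If $K$ grows polynomially in $T$ and $R$ is of order $K^{2/3}T^{1/3}$ or larger, our bounds need not match.

## Appendix A. LAM Analysis

Section A.1 shows that the tokens provide enough collateral. Sections A.2 and A.3 establish the incentives and the audit cost of one account. Section A.4 assembles the equilibrium.

### A.1 Token thresholds and token value

Consider the *token game* on states $z=(s,k)$, in which only items obtained with tokens give utility. If eligible agent $j$ is the claimant with the smallest index, it receives the item and the state becomes $z^{(j)}$, with $k_j$ reduced by one. If nobody claims, the state becomes $z^{(0)}=(s+1,k)$. The game ends at $s=N$, where we set $V_i(z)=0$.

Define thresholds and values at the other states by induction on $N-s+\sum_jk_j$. At state $z$, process the eligible agents in decreasing order of index. Let $J_i$ be the smallest eligible $j>i$ with $u_j\ge\tau_j(z)$, or $0$ if there is none. Set

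$$
\tau_i(z)=\mathbb E\,V_i(z^{(J_i)})-V_i(z^{(i)}).
$$

Then let $J$ be the smallest eligible $j$ with $u_j\ge\tau_j(z)$, or $0$ if there is none. For every agent $i$, set

$$
V_i(z)=\mathbb E\big[u_i\mathbf 1\{J=i\}+V_i(z^{(J)})\big]. \tag{5}
$$

Thus $V_i\ge0$, and $V_i(z)=0$ when $k_i=0$.

**Lemma 4 (Token collateral).** *Suppose that the other agents follow their thresholds and that agent $i$ may claim or pass freely when eligible. Then claiming exactly when $u_i\ge\tau_i(z)$ is optimal, and its value is $V_i(z)$. If $k_i=2$ and $s\le N-n_i$, then $V_i(z)\ge\alpha_i$.*

*Proof.* *Optimality.* If an agent with a smaller index claims, the choice of $i$ has no effect. Otherwise, claiming is worth $u_i+V_i(z^{(i)})$, and by independence passing is worth $\mathbb EV_i(z^{(J_i)})$. The threshold picks the larger. Backward induction proves the first statement.

*Value.* Consider the strategy that claims when eligible and $u_i\ge\alpha_i$. Let $F\le2$ be the number of tokens that it spends. Call a round *quiet* if $i$ is eligible and no other agent claims, and let $Q$ count the quiet rounds. Quietness is independent of the current $u_i$, so (1) gives $\mathbb EF\ge(\mu_i/2)\mathbb EQ$.

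If $F<2$, each of the last $n_i$ ordinary rounds is quiet. Therefore

$$
\mathbb EF\ge(n_i\mu_i/2)\Pr(F<2)\ge2\Pr(F<2).
$$

Also $\mathbb EF\ge2\Pr(F=2)$. Averaging the two bounds gives $\mathbb EF\ge1$. Each spent token earns at least $\alpha_i$, so $V_i(z)\ge\alpha_i$. ∎

### A.2 Account feasibility and incentives

For the first account, $g=\mu_i\le1=c$, and the opening slack is $D$. For the second, (1) gives

$$
\min\{g,\alpha_i\}\ge\mathbb E\big[u_iP_i(u_i)\mathbf 1\{u_i\le\alpha_i\}\big]\ge\mu_i/2 .
$$

Hence $g\le\mu_i\le2\alpha_i$, and the opening slack is $n_ig-1\ge1$.

The integrand defining $p(v)$ lies in $[0,x(v)]$ and vanishes for $y\ge c$. Thus $0\le p(v)\le(v\wedge c)x(v)$. Both accounts therefore satisfy

$$
0<g\le2c,\qquad 0\le p\le c,\qquad \bar p\le g,\qquad \operatorname{Var}p(u_i)\le cg. \tag{6}
$$

**Lemma 5 (One account step).**

*(a) For every sequence of reports, the balance is nonincreasing and satisfies $0\le W\le mg$. In particular, it is zero when the account closes.*

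*(b) Consider a participant in an ordinary round in which the other participants are truthful. Suppose that its continuation value is $0$ if it is expelled and $W'+C$ otherwise, where $C\ge c$ does not depend on its report. Then truthful reporting is optimal for every utility $u$. It gives expected total value $W+C$.*

*Proof.* *Feasibility.* In a payment step, (6) gives $0\le g+p(v)-\bar p\le3c\le W$. The slack satisfies $d\ge\sqrt{48}\,c>6c$, and it changes to $d+p(v)-\bar p>0$. An audit step either keeps the slack unchanged or makes the balance zero. A zero balance stays zero. This proves (a).

*Payment step.* The report affects the agent's value only through $ux(v)-p(v)$. Since $x$ is nondecreasing,

$$
\{ux(u)-p(u)\}-\{ux(v)-p(v)\}=\int_v^u\{x(y)-x(v)\}\,dy\ge0 .
$$

Truthful reporting earns $g$ in expectation and gives $\mathbb EW'=W-g$.

*Audit step.* Here $W'$ does not depend on the report. Measured relative to $W'+C$, the truthful report is worth $(\omega/g)x(u)u$. A report $v\ne u$ is worth

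$$
\frac\omega g\,x(v)\Big\{u-\frac{v\wedge c}{W'+c}(W'+C)\Big\}\le\frac\omega g\,x(v)\{u-(v\wedge c)\}.
$$

If $v\wedge c\ge u$, the right side is nonpositive. Otherwise $v\wedge c\le u\wedge c$, so $x(v)\le x(u)$. The lie is unprofitable in both cases. Truthful reporting earns $\omega=W-W'$ in expectation. ∎

### A.3 Audits used by one account

**Lemma 6 (Audit cost).** *Under truthful play, an account with cap $c$, opening balance $W_0$ and opening slack $d_0>0$ uses at most $\ln_+(cW_0/d_0^2)+9$ expected audits.*

*Proof.* A participant is not eligible, so whether a round is ordinary is independent of its current utility. An audit step therefore produces an audit with conditional probability

$$
\frac\omega g\cdot\frac{\mathbb E[(u_i\wedge c)x(u_i)]}{W'+c}\le\frac\omega{W'+c}.
$$

Call the right side the *cost* of the step.

Divide $W,d,g,p$ and $\omega$ by $c$. In these units $g\le2$, and a payment step occurs when $W\ge3$ and $d^2\ge16W$. An audit step with $W\ge3$ costs $g/(W-g+1)\le g/(W-1)$. We split the life of the account into three parts.

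*Initial audits.* Consider the steps before the first time that $W<3$ or $16W\le d_0^2$. They are all audit steps, with slack $d_0$. Their starting balances decrease by $g$ each time and are at least $W_*=\max\{3,d_0^2/16\}$. If there are any such steps, the last costs at most $1$, and the others together cost at most

$$
\int_{W_*}^{W_0}\frac{dy}{y-1}\le\ln\frac{3W_0}{2W_*}\le\ln\frac{24W_0}{d_0^2}.
$$

*Later steps with $W\ge3$.* Use the potential $\Phi=W/d^2$. If this part is nonempty, it starts with $\Phi\le1/16$.

In an audit step, $d^2<16W$ and $d$ is unchanged. The cost is at most

$$
\frac{3g}{2W}\le\frac{24g}{d^2}=24(\Phi-\Phi').
$$

In a payment step, let $\xi=p(u_i)-\bar p$. Then $\mathbb E\xi=0$, $|\xi|\le1$, $\mathbb E\xi^2\le g$ and $d>6$. The new balance is $W'=W-g-\xi\in[0,W]$, and the new slack is $d+\xi$. For $y\ge-1/6$,

$$
(1+y)^{-2}=1-2y+y^2\frac{3+2y}{(1+y)^2}\le1-2y+4y^2 .
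$$

Taking $y=\xi/d$ gives

$$
d^2\,\mathbb E\Phi'\le\mathbb E\Big[(W-g-\xi)\Big(1-\frac{2\xi}d\Big)\Big]+\frac{4W\,\mathbb E\xi^2}{d^2}
\le W-g+\frac g3+\frac g4\le W .
$$

Thus the accumulated cost plus $24\Phi$ is a supermartingale during this part. The duration is bounded and $\Phi\ge0$, so the expected cost is at most $24/16=3/2$.

*Steps with $W<3$.* Each costs at most the amount $\omega$ removed from the balance. Their total cost is at most $3$.

Since $1+\ln24+3/2+3<9$, restoring the original units proves the lemma. ∎

### A.4 Proof of Theorem 1

The state of LAM is a measurable function of past reports, audit results and answers. At most $2K$ tokens are ever spent, so the mechanism finishes within $1+N+2K=T$ rounds along every history.

*Strategies.* While all previous answers equal the true profile $\mathcal U$, each agent reports truthfully and answers $\mathcal U$. At every other history, each agent reports $1$ and answers "stop".

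*Histories with a false answer.* If LAM has halted, all strategies give zero. Otherwise all previous answers name the same false profile. Since $K\ge2$, LAM halts after the current round whatever one agent does. An agent's probability of receiving the current item is nondecreasing in its report. Reporting $1$ is therefore optimal.

*Histories with only true answers.* From round 2 on, we claim that agent $i$'s optimal continuation value is

$$
W_i^{(1)}+W_i^{(2)}+V_i(z), \tag{7}
$$

where $W_i^{(1)},W_i^{(2)}$ are its two balances, and that the prescribed strategy attains it. We use backward induction. When $s=N$, (7) is zero by Lemma 5(a). It is also zero for expelled and non-admitted agents, who never receive an item.

A unilateral false answer halts LAM and gives zero, while (7) is nonnegative. It therefore suffices to check the report. The other agents are truthful, so no report by $i$ can get any of them expelled.

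If $s\ge N-n_i$, both balances are zero. The report affects the agent's value only through its claim, and Lemma 4 applies.

If $s<N-n_i$, the agent is not eligible and holds two tokens. Whether the round is ordinary depends only on the eligible agents' utilities. Those utilities are not used in selection, so the selection probability given an ordinary round is exactly $x(v)$. A token round leaves the balances unchanged. So does an ordinary round in which $i$ is not a participant.

In an ordinary round in which $i$ participates, Lemma 5(b) applies with

$$
C=\begin{cases}1+V_i(s+1,k)\ge1&\text{in the first account},\\ V_i(s+1,k)\ge\alpha_i&\text{in the second account}.\end{cases}
$$

The second inequality is Lemma 4, since $s+1\le N-n_i$. Truthful reporting is therefore optimal. Averaging over the next token state by (5) gives the value (7).

In round 1, reports have no effect and a unilateral false answer gives zero. The strategies thus form a PBE.

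*Regret.* Suppose $\mu_i>0$. Agent $i$'s expected utility is at least $(N-2n_i)\mu_i-D$. This follows from (7) if it is admitted, and otherwise the quantity is nonpositive. By (1), its shortfall from $T\mu_i$ is at most $(2K+1)\mu_i+10+D$. The same bound is trivial when $\mu_i=0$. Summing gives

$$
\mathrm{Reg}\le2K+1+K(10+D)\le14KD=R.
$$

*Audits.* By Lemma 6, the first account uses at most $\ln(1+\mu_iT/D^2)+9$ expected audits. The second has $cW_0/d_0^2\le1$ and uses at most $9$. Concavity and $\sum_i\mu_i\le1$ give

$$
\mathrm{Aud}\le K\ln\Big(1+\frac T{KD^2}\Big)+18K\le K\ln\Big(1+\frac{KT}{R^2}\Big)+(18+\ln196)K .
$$

Finally, $18+\ln196<24$. ∎

## Appendix B. Proof of the Audit Lower Bounds

We first bound the audits of one agent whose allocation stays close to a reference rule. We then construct two profiles in which low regret forces this for many agents.

### B.1 One-round imitation

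Fix a mechanism, a Nash equilibrium, and an agent $i$ whose utility is $h$ with probability $q\in(0,1)$ and $\ell$ otherwise, where $0<\ell<h\le1$. Let $A_t=\mathbf 1\{i_t=i\}$, and let $O_t$ indicate that $i$ is audited in round $t$. Define

$$
G_t=\ell A_t+\sum_{r>t}u_{r,i}A_r,\qquad Y_t=\frac{\mathbf 1\{u_{t,i}=h\}-q}{1-q}.
$$

Expectations refer to equilibrium play. Every bounded random variable $Z$ satisfies

$$
\mathbb E[Y_tZ]=q\big\{\mathbb E[Z\mid u_{t,i}=h]-\mathbb E[Z\mid u_{t,i}=\ell]\big\}. \tag{8}
$$

**Lemma 7 (Imitation constraint).** *If $I_t\in\{0,1\}$ is determined by what agent $i$ has observed before round $t$, then*

$$
\mathbb E[I_tY_tG_t]\le\mathbb E[I_tO_tG_t].
$$

*Proof.* Consider the following deviation. The agent follows its equilibrium strategy unless $I_t=1$ and $u_{t,i}=\ell$. In that case, it replaces $u_{t,i}$ by $h$ in its private record and applies its equilibrium strategy to the altered record from then on.

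Couple this play with the equilibrium play in which $u_{t,i}=h$ and all other utilities and random seeds are the same. Unless $i$ is audited in round $t$, the two plays have identical public histories to the end. The deviator's utility from round $t$ on is then $G_t$, evaluated in the latter play. If it is audited, its utility is still nonnegative.

The deviation leaves earlier rounds unchanged, and $u_{t,i}$ is independent of the other utilities and seeds. The equilibrium condition therefore gives

$$
\mathbb E[I_tG_t\mid u_{t,i}=\ell]\ge\mathbb E[I_t(1-O_t)G_t\mid u_{t,i}=h].
$$

By (8) and $G_t\ge0$,

$$
\mathbb E[I_tY_tG_t]\le q\,\mathbb E[I_tO_tG_t\mid u_{t,i}=h]\le\mathbb E[I_tO_tG_t].\qquad∎
$$

### B.2 Audits of one agent

A *reference rule* is an indicator $A_t^\circ=\phi(u_{t,1},\dots,u_{t,K})$, with the same function $\phi$ in every round. Let $\pi_h$ and $\pi_\ell$ be its means given $u_{t,i}=h$ and $u_{t,i}=\ell$. Assume $\pi_h>\pi_\ell$, and put

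$$
\nu=\mathbb E[u_{t,i}A_t^\circ],\qquad \kappa=\frac{\ell q(\pi_h-\pi_\ell)}\nu,\qquad M_i=\sum_{t=1}^T|A_t-A_t^\circ|,\qquad B_i=\mathbb E\sum_{t=1}^TO_t .
$$

Since $\nu\ge hq\pi_h$, we have $0<\kappa\le1$.

**Lemma 8 (Audits or distortion).** *Let $\bar M\ge\max\{1,\mathbb EM_i\}$, let $0<\theta\le\min\{\nu/q,\,1-q\}$, and let $L\ge1$. If*

$$
\nu T\ge e^L(L\bar M/\theta)^2, \tag{9}
$$

*then $B_i\ge\kappa L-8$.*

*Proof.* The conclusion is immediate if $L<3$ or $B_i>L$. Assume $L\ge3$ and $B_i\le L$.

*Weights.* Set $b=(L\bar M/\theta)^2\ge1$ and $w_t=1/\{\nu(T-t)+b\}$. Comparing sums with integrals and using (9),

$$
\nu\sum_{t=1}^Tw_t\ge\ln\Big(1+\frac{\nu T}b\Big)\ge L,\qquad \sum_{t=1}^Tw_t^2\le\frac1{b^2}+\frac1{\nu b}\le\frac2{\nu b}. \tag{10}
$$

The variables $Y_t$ are independent and centered. They satisfy $|Y_t|\le1/\theta$ and $\mathbb EY_t^2=q/(1-q)\le\nu/\theta^2$. Hence $S_t=\sum_{r\le t}w_rY_r$ satisfies

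$$
|w_tY_t|\le\frac1{\theta b}\le\frac1{\bar M},\qquad \mathbb ES_T^2\le\frac2{\theta^2b}=\frac2{L^2\bar M^2}. \tag{11}
$$

*Stopping.* Let $I_t=1$ if $|S_r|<1/\bar M$ for every $r<t$ and $\sum_{r<t}O_r<L^2$. Otherwise let $I_t=0$. This sequence is nonincreasing, and the agent knows $I_t$ before round $t$. Kolmogorov's maximal inequality and Markov's inequality give

$$
\Pr(I_t=1)\ge1-\frac2{L^2}-\frac{B_i}{L^2}\ge1-\frac3L. \tag{12}
$$

Write $\widetilde S_t=\sum_{r\le t}w_rI_rY_r$. Each stopped sum passes its threshold by at most one increment. On every path, therefore,

$$
\max_t|\widetilde S_t|\le\frac2{\bar M},\qquad \sum_{t=1}^Tw_tI_tO_t\le\frac{L^2+1}b\le\frac2{\bar M}. \tag{13}
$$

Multiplying Lemma 7 by $w_t$ and summing yields

$$
\sum_tw_t\mathbb E[I_tY_tG_t]\le\sum_tw_t\mathbb E[I_tO_tG_t]. \tag{14}
$$

*Right side of (14).* Let $U_t^\circ=\sum_{r>t}u_{r,i}A_r^\circ$. It has mean $\nu(T-t)$ and is independent of all play through round $t$. Since $G_t\le1+U_t^\circ+M_i$, the right side is at most

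$$
\sum_tw_t\{1+\nu(T-t)\}\,\mathbb EO_t+\mathbb E\Big[M_i\sum_tw_tI_tO_t\Big]\le B_i+2 .
$$

Here we used $b\ge1$ and (13).

*Left side of (14).* Decompose

$$
G_t=\ell A_t^\circ+U_t^\circ+\ell(A_t-A_t^\circ)+\sum_{r>t}u_{r,i}(A_r-A_r^\circ).
$$

Since $I_t$ is independent of the round-$t$ utilities, (8) gives $\mathbb E[I_tY_t\,\ell A_t^\circ]=\kappa\nu\Pr(I_t=1)$. By (10) and (12), the first term contributes at least $\kappa L(1-3/L)\ge\kappa L-3$.

The second term contributes zero, because $Y_t$ is centered and independent of $(I_t,U_t^\circ)$. By (11), the third contributes at most $\mathbb EM_i/\bar M\le1$ in absolute value.

For the fourth, exchange the order of summation and apply (13):

$$
\Big|\sum_tw_tI_tY_t\sum_{r>t}u_{r,i}(A_r-A_r^\circ)\Big|
=\Big|\sum_r\widetilde S_{r-1}\,u_{r,i}(A_r-A_r^\circ)\Big|\le\frac{2M_i}{\bar M}.
$$

Its expectation is at most $2$. Thus (14) implies $\kappa L-6\le B_i+2$. ∎

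### B.3 Proof of Theorem 2(a)

*Profile.* Put $\varepsilon=1/\Lambda\le1/2$ and $\delta=\varepsilon/(2K)$. Give agent $i$ the utilities

$$
\ell_i=1-(2K-i)\delta,\qquad h_i=1-(K-i)\delta .
$$

Then $1-\varepsilon\le\ell_1<\dots<\ell_K<h_1<\dots<h_K=1$, with consecutive gaps $\delta$. The probabilities of high utility are

$$
q_1=1-\varepsilon/K,\qquad q_i=1/K\quad(i\ge2).
$$

For each agent, take the first-best allocation as the reference rule.

*Parameters.* A high agent wins when no agent with a larger index is high. Thus $\pi_h\ge(1-1/K)^{K-1}\ge1/e$, and

$$
\nu_i\ge q_i/6\ge1/(6K).
$$

A low agent $i<K$ never wins, so $\kappa_i=\ell_i/h_i\ge1-\varepsilon$.

Agent $K$ has $\pi_h=1$. It wins with low utility only if agent 1 is low, so $\pi_\ell\le\varepsilon/K$ and $\nu_K\le(1+\varepsilon)/K$. Hence $\kappa_K\ge(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$.

For every agent, $\delta\le1/8$ and $1-q_i\ge2\delta$, so we may take $\theta=\delta$. Every round with an inefficient allocation loses at least $\delta$, so we may take $\bar M=R/\delta$.

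*Sum over agents.* Set $L=\Lambda-\ln(96K^5\Lambda^6)$. If $L<1$, the claimed lower bound is negative. Otherwise,

$$
e^L(L\bar M/\theta)^2\le\frac{T/R^2}{96K^5\Lambda^6}\cdot\Lambda^2R^2(2K\Lambda)^4=\frac T{6K}\le\nu_iT .
$$

Lemma 8 now gives, for every agent,

$$
B_i\ge(1-3/\Lambda)L-8\ge L-11\ge\Lambda-6\ln(K\Lambda)-16 .
$$

Summing over the $K$ agents proves part (a). ∎

### B.4 Proof of Theorem 2(b)

Let $\Gamma=\ln(K^2T/R^3)$. We may assume $\Gamma>120$. Since $R\ge K$, this implies $R<T$.

*Profile.* Agent $K$ has constant utility $2/3$. Every other agent has utility $1$ with probability

$$
q=\frac1K\sqrt{\frac RT}\le\frac12
$$

and utility $1/3$ otherwise. For $i<K$, use the reference rule $A_t^\circ=\mathbf 1\{u_{t,i}=1\}$. Then $\nu=q$ and $\kappa=1/3$, and we may take $\theta=1/2$.

*Distance from the reference rules.* Let $H_t$ be the number of agents with utility $1$ in round $t$. An efficient allocation disagrees with exactly $\max\{H_t-1,0\}\le\binom{H_t}2$ of the reference rules. An inefficient allocation disagrees with at most two more and loses at least $1/3$. Therefore

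$$
\sum_{i<K}\mathbb EM_i\le\frac{TK^2q^2}2+6R\le7R .
$$

At least $(K-1)/2\ge K/4$ agents consequently satisfy $\mathbb EM_i\le14R/(K-1)\le28R/K$. For these agents, take $\bar M=28R/K$.

*Sum over agents.* Set $L=\Gamma/4-\ln56\ge1$. Then

$$
\frac{\nu T}{(\bar M/\theta)^2}=\frac{K\sqrt T}{56^2R^{3/2}}=e^{2L}\ge e^LL^2 .
$$

Lemma 8 gives $B_i\ge L/3-8\ge(\Gamma-120)/12$ for each of at least $K/4$ agents. Summing proves part (b). ∎

## Appendix C. Extended Related Work

**Costly verification.** The study of costly state verification goes back to Townsend (1979). Border and Sobel (1987) show the value of rewarding agents who pass an audit, a possibility that Lemma 8 allows. For one-shot allocation without money, Ben-Porath, Dekel and Lipman (2014) consider verification before allocation. Mylovanov and Zapechelnyuk (2017) consider verification afterward, with limited penalties.

**Repeated allocation without audits.** Linking decisions (Jackson and Sonnenschein, 2007) and artificial currencies (Gorokh, Banerjee and Iyer, 2021) approach efficiency when distributions are known. Balseiro et al. (2019) and Blanchard and Jaillet (2024) obtain exact incentives through continuation promises, in the tradition of Abreu, Pearce and Stacchetti (1990). Our payment step belongs to this line. Its charge depends only on the agent's own report, as in the expected-externality payment of d'Aspremont and Gérard-Varet (1979). Reserving terminal rewards to stop a finite game from unraveling is familiar from Benoit and Krishna (1985).

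**Lower bounds from incentive constraints.** Pairing continuation payoffs with a likelihood-ratio score is an established way to bound incentives in repeated games; see Sugaya and Wolitzky (2023). The variable $Y_t$ plays that role here. Harmonic weights accumulate the constraint over all time scales, and stopping lets a bound on expected regret control the error terms.
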